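# Sharp signal thresholds for unions of ridge partial correlation screens under well-conditioned Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge partial correlation screening depends on a penalty, and one way to avoid choosing it is to pool the variables retained at several penalties. We determine how weak a coefficient such a union is guaranteed to retain when nothing is assumed about marginal correlations. The setting is a Gaussian linear model in which the coefficient norm, the noise level and the condition number of the predictor correlation matrix are bounded. Suppose that $p/n$ has a finite limit greater than one and that $n^{\iota+o(1)}\le n$ variables are kept per penalty. With the best prespecified set of at most $d\log n$ penalties, coefficients of size $n^{-\kappa}$ are retained with probability tending to one if $\kappa<\kappa_d$, and can be lost if $\kappa>\kappa_d$. The exponent $\kappa_d$ is an explicit ratio of elliptic integrals. It vanishes as $d\to0$ and stops growing at a finite $d$, beyond which even the union over all positive penalties has no better exponent. When $p/n\to\infty$, no union attains a positive exponent.

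## 1 Introduction

Regression problems with more predictors than observations are often handled in two stages. A cheap screening rule first discards most predictors, and a more careful method then selects among the survivors. Since the second stage cannot restore a discarded variable, the first must have the sure screening property: it must keep every important variable with probability tending to one.

Sure independence screening (Fan and Lv, 2008) has this property only when the important variables have large enough marginal correlations with the response. Forward regression (Wang, 2009) avoids that requirement by adding variables sequentially. The high-dimensional ordinary least squares projection (HOLP) and its ridge version aim to avoid it with a single fit (Wang, Leng and Dunson, 2015; Wang and Leng, 2016). Joudah, Muller and Zhu (2025) choose the ridge penalty from the data. Wang, Nguyen, Dutta and Roy (2025) rank variables by their ridge partial correlations (RPC). Their numerical work also includes a rule called URPC, which takes the union of the submodels found at three penalties. They observe little difference from a single penalty and give no separate theory for the union.

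In this paper we find how much the union can achieve for Gaussian designs with bounded condition number. When $p/n\to\phi\in(1,\infty)$, the answer has three parts.

* With $o(\log n)$ prespecified penalties, a coefficient of size $n^{-\kappa}$ can be lost for every $\kappa>0$.
* With $d\log n$ well-placed penalties, sure screening holds up to an explicit exponent $\kappa_d>0$, with no condition on marginal correlations. No prespecified set of that size has a larger exponent.
* The exponent reaches a ceiling $\kappa_\infty<1/2$ at a finite $d$. Beyond the ceiling an important variable can be missed at all penalties simultaneously, so no data-driven choice of penalty helps.

We also treat $p/n\to\infty$, where the ceiling is zero.

The reason is the following. When $p>n$, sample ridge regression behaves like population ridge regression with an effective penalty that stays away from zero. A regression coefficient is the value at zero of an analytic function, its population ridge trace, and the union sees noisy values of that function at a distance from zero. An unfavourable correlation matrix can make the trace vanish at any given penalty, but each such zero reduces the size of the coefficient that can be hidden by a constant factor.

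Several ingredients are known. Inspecting the ridge trace goes back to Hoerl and Kennard (1970). The effective penalty is standard in random matrix theory (Knowles and Yin, 2017; Hastie et al., 2022), and Bach (2021) extrapolates across ridge penalties to reduce bias. Harmonic measure governs the stability of analytic continuation (Trefethen, 2020), and related complex-analytic bounds give statistical rates in Polyanskiy, Suresh and Wu (2017). Blaschke products and elliptic integrals appear in optimal recovery from inexact values (Osipenko, 2000). We also use the Chebyshev–Markov rational functions (Borwein and Erdélyi, 1995) and nodes of Zolotarev type (Beckermann and Townsend, 2017). To our knowledge, the screening thresholds, their dependence on the number of penalties, and the correlation matrices that attain them are new.

Section 2 defines the method and states the results. Section 3 describes the penalties and their computation, and Section 4 discusses limitations. All proofs are in the supplement.

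## 2 Union of ridge partial correlation screens

### 2.1 Linear regression model

Let
$$Y=X\beta+\sigma\varepsilon,$$
where $X$ is an $n\times p$ matrix. Write $t=\{j:\beta_j\ne0\}$ for the true model and $\beta_{\min}=\min_{j\in t}|\beta_j|$. The predictors are standardized at the population level. Sample centering and scaling are treated in Remark S1.

### 2.2 The union screening method

For $\lambda>0$, put
$$W=XX^\top+\lambda I,\qquad \hat\beta(\lambda)=X^\top W^{-1}Y,\qquad H=X^\top W^{-1}X .$$
The ridge partial correlation $R_{j,\lambda}$ of Wang et al. (2025) satisfies
$$\frac{R_{j,\lambda}^2}{1-R_{j,\lambda}^2}=\frac{\hat\beta_j(\lambda)^2}{(1-H_{jj})\,Y^\top W^{-1}Y}.$$
Thus RPC ranks the variables by $|\hat\beta_j(\lambda)|/(1-H_{jj})^{1/2}$. Let $\gamma^K_\lambda$ be the set of the $K$ highest ranked variables.

**Definition 1.** For a set of penalties $\Lambda\subset(0,\infty)$, the union screen is $\gamma^K_\Lambda=\bigcup_{\lambda\in\Lambda}\gamma^K_\lambda$.

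URPC is the case $\Lambda=\{p/n,\ n\log n/p,\ n/p\}$. The union over $\Lambda=(0,\infty)$ contains the output of every rule that chooses positive penalties from the data. All our results also hold, with the same proofs, for ridge-HOLP, which ranks by $|\hat\beta_j(\lambda)|$.

### 2.3 Sure screening thresholds

Fix $L>1$ and $\iota\in(0,1]$. We make the following assumptions.

* **A1.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\operatorname{cond}(\Sigma)\le L$.
* **A2.** $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$, $0\le\sigma\le1$, and $\|\beta\|\le2$.
* **A3.** $K\le n$ and $\log K/\log n\to\iota$.

For $0<k<1$ and $a>1$, define
$$F(x,k)=\int_0^x\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}},\qquad
\omega(a,k)=\frac{F(1/a,k)}{F(1,k)},\qquad
\chi(k)=\frac{F(1,\sqrt{1-k^2})}{\pi F(1,k)} .$$
The function $\chi$ decreases continuously from $\infty$ to $0$. For $\phi\in(1,\infty)$ and a budget $d\in(0,\infty]$, set
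$$a=\sqrt{L-\frac{L-1}{\phi}},\qquad
k_d=\max\Big\{\frac a{\sqrt L},\ \chi^{-1}\Big(\frac{2d}\iota\Big)\Big\},\qquad
\kappa_d=\frac\iota2\,\omega(a,k_d), \tag{1}$$
with $\chi^{-1}(\infty)=0$.

**Theorem 1.** Assume A3, $p/n\to\phi\in(1,\infty)$ and $0<\kappa<\kappa_d$. There are deterministic sets $\Lambda_n$, with $|\Lambda_n|\le d\log n$ and $|\Lambda_n|=O(\log n)$, such that for some $c>0$ and all large $n$,
$$P\big(t\subset\gamma^K_{\Lambda_n}\big)\ge1-e^{-c\log^2n}$$
in every model that satisfies A1, A2 and $\beta_{\min}\ge n^{-\kappa}$.

**Theorem 2.** Assume A3, $p/n\to\phi\in(1,\infty)$ and $\kappa>\kappa_d$. Let $\Lambda_n$ be any deterministic sets with $|\Lambda_n|\le d\log n$. If $d=\infty$, they may be arbitrary, including $(0,\infty)$. For each $\sigma\in[0,1]$ there are models satisfying A1 and A2, with $|t|\le3$ and $\beta_{\min}\ge n^{-\kappa}$, in which
$$\limsup_{n\to\infty}P\big(t\subset\gamma^K_{\Lambda_n}\big)<1 .$$
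If $K=o(p)$, this probability tends to zero.

*Proof.* See Sections S3 and S4 of the supplement. ∎

As $d\to0$ we have $k_d\to1$ and $\kappa_d\to0$. Hence three penalties, or any $o(\log n)$ prespecified penalties, attain no positive exponent. At the other end, $\kappa_d=\kappa_\infty$ for all
$$d\ge d_*=\frac\iota2\,\chi\big(a/\sqrt L\big).$$

With $\iota=1$, formula (1) gives the following values. The second row uses the aspect ratio $5000/300$ of the simulations in Wang et al. (2025) and the limiting condition number of their autoregressive design.

| $\phi$ | $L$ | $\kappa_\infty$ | $d_*$ |
|---|---|---|---|
| 2 | 4 | 0.18 | 0.14 |
| 50/3 | 9 | 0.06 | 0.09 |

Theorem 1 allows $K=\lfloor n/\log^2n\rfloor$, so these exponents are attained by a union of only $o(n)$ variables. The ceiling is a property of ridge screening and is not information-theoretic. For $\kappa<1/2$, exhaustive search over submodels of the true size recovers the models of Theorem 2 (Wainwright, 2009).

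The next theorem covers faster growth of $p$. Put
$$\rho=\frac{\sqrt L-1}{\sqrt L+1},\qquad N_n=\frac{\iota\log n}{2\log(p/n)} .$$

**Theorem 3.** Assume A3 and $p/n\to\infty$, and fix $\epsilon\in(0,1)$.

(a) If $p=n^{1+o(1)}$, there are deterministic sets $\Lambda_n$ with $|\Lambda_n|\le N_n$ such that $P(t\subset\gamma^K_{\Lambda_n})\to1$, uniformly over models satisfying A1, A2 and $\beta_{\min}\ge\rho^{(1-\epsilon)N_n}$.

(b) For each $\sigma\in[0,1]$ there are models satisfying A1 and A2, with $|t|\le3$, in which $P(t\subset\gamma^K_{(0,\infty)})\to0$. For a constant $c>0$, they satisfy $\beta_{\min}\ge c\rho^{(1+\epsilon)N_n}$ if $\iota<1$, and $\beta_{\min}\ge c\rho^{(1+\epsilon)N_n}/\log^4n$ if $\iota=1$.

*Proof.* See Section S5 of the supplement. ∎

Since $N_n=o(\log n)$, part (b) rules out every positive exponent. For $\iota<1$, a suitable union retains coefficients of any fixed size when $p=n^{1+o(1)}$. Once $p\ge n^{1+\delta}$ for some $\delta>0$, the whole path can miss a coefficient that is bounded away from zero.

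Part (b) with $p=n^2$ is incompatible with Theorem 1 of Wang et al. (2025) and Theorem 3 of Wang and Leng (2016) as they are stated. Their argument treats the off-diagonal entries of $H$ as noise. By Lemma 1 below, those entries are centered at the entries of $\Sigma(\Sigma+\mu I)^{-1}$ for an effective penalty $\mu$. We use neither theorem.

## 3 Fast statistical computation

The penalties of Theorem 1 depend on $n$, $p$ and the constants in (1), and not otherwise on $\Sigma$. Choose $k_1>k_d$, $a_1>a$ and $\iota_1<\iota$ such that
$$a_1/k_1<\sqrt L,\qquad \kappa<\iota_1\,\omega(a_1,k_1)/2 . \tag{2}$$
This is possible by continuity, choosing $k_1$ first. The screen is then computed as follows.

1. Set $N=\lfloor\iota_1\chi(k_1)(\log n)/2\rfloor$.
2. Choose $a_1=r_1<\dots<r_N=a_1/k_1$ so that the $N-1$ intervals between them have equal mass under the density $\{(r^2-a_1^2)(a_1^2/k_1^2-r^2)\}^{-1/2}$.
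3. Convert each node $r$ to the penalty
$$\lambda=(r^2-1)\Big(\frac n{L-r^2}-\frac p{L-1}\Big). \tag{3}$$
4. Compute the eigendecomposition $XX^\top=VDV^\top$, and then $V^\top X$ and $V^\top Y$.
5. For each penalty, obtain $\hat\beta(\lambda)$ and the diagonal of $H$ from these quantities, and add the top $K$ variables to the union.

Step 4 costs $O(n^2p)$ and each penalty in step 5 costs $O(np)$. The union therefore has the same order of cost as one RPC screen.

## 4 Discussion

For well-conditioned Gaussian designs with $p$ proportional to $n$, pooling over penalties changes what ridge screening can guarantee. The penalties in (3) are of order $n$. In this regime the three URPC penalties are $O(\log n)$, and their effective penalties differ by $O(\log n/n)$, which is consistent with the insensitivity reported by Wang et al. (2025). The small values of $d_*$ in the table suggest that, at practical sample sizes, placement matters more than number.

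The thresholds are asymptotic and worst-case, and we have not run simulations. We do not treat the boundary $\kappa=\kappa_d$, growing $L$, or non-Gaussian designs. The lower bound for a finite budget concerns prespecified penalties. For random or data-driven penalties we prove only the ceiling $\kappa_\infty$, and fewer such penalties may suffice to reach it.

---

# Supplement

## S1 Some notations

Throughout, $n$ is large and $p\ge(1+\delta)n$ for a fixed $\delta>0$. The positive constants $c$ and $C$ depend only on fixed parameters. Under A1, the eigenvalues $\alpha_j$ of $\Sigma$ lie in $[1/L,L]$ and average to one.

**Effective penalty.** Let $\mu_\Sigma(\lambda)$ be the unique positive solution of
$$\Phi_\Sigma(\mu):=\frac\lambda{n\mu}+\frac1n\sum_{j=1}^p\frac{\alpha_j}{\alpha_j+\mu}=1 .$$
It lies between $\max\{\lambda/n,(p/n-1)/L\}$ and $(p+\lambda)/n$, so $\mu_\Sigma(\lambda)\asymp(p+\lambda)/n$. On any range $\mu\asymp(p+\lambda)/n$,
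$$-\mu\Phi_\Sigma'(\mu)=\frac{\lambda}{n\mu}+\frac1n\sum_j\frac{\alpha_j\mu}{(\alpha_j+\mu)^2}\ge c . \tag{S1}$$

**Normalized ridge traces.** Put
$$\hat b(\lambda)=\frac{p+\lambda}n\,\hat\beta(\lambda),\qquad
b(\lambda)=\frac{p+\lambda}n\,\Sigma\{\Sigma+\mu_\Sigma(\lambda)I\}^{-1}\beta .$$
With $\vartheta=p/(p+\lambda)$ and $M_\vartheta=\{\vartheta XX^\top/p+(1-\vartheta)I\}^{-1}$, we have $\hat b=X^\top M_\vartheta Y/n$.

**Nodes.** Let $E=[-1,-1/L]$ and
$$r(z)=\Big(\frac{1+Lz}{1+z}\Big)^{1/2}.$$
This function is analytic off $E$, has positive real part there, and has purely imaginary boundary values on $E$. The *node* of a penalty $\lambda$ is $r(\mu_I(\lambda))$, where $\mu_I$ is the effective penalty for $\Sigma=I$. This is an increasing bijection from $(0,\infty)$ onto $(a_n,\sqrt L)$, where $a_n^2=L-(L-1)n/p$. Its inverse is (3).

**Potentials.** For $s>0$, the Green function of the right half-plane is $g(r,s)=\log|(r+s)/(r-s)|$. For a measure $\nu$ on $(0,\infty)$, write $|\nu|$ for its mass and $U^\nu(r)=\int g(r,s)\,\nu(ds)$. For a finite list $\mathcal Z=(r_1,\dots,r_N)$ in $(1,\infty)$, put
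$$G_0=\sum_lg(1,r_l),\qquad G_1=\max_l\sum_{j\ne l}g(r_l,r_j),\qquad
B_{\mathcal Z}(z)=\prod_l\frac{r_l-r(z)}{r_l+r(z)} .$$
Then $|B_{\mathcal Z}(z)|=\exp\{-\sum_lg(r(z),r_l)\}\le1$ and $B_{\mathcal Z}(0)=e^{-G_0}$.

We use four standard facts.

* A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ (Vershynin, 2012).
* The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012).
* If a finite measure $\nu$ has compact support in the half-plane and $U^\nu\le1$ on that support, then $U^\nu\le1$ throughout the half-plane (Saff and Totik, 1997, Section II.5).
* Under a centered Gaussian law, the probability of the intersection of a symmetric convex set and a symmetric slab is at least the product of their probabilities (Khatri, 1967; Šidák, 1967).

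## S2 Some useful lemmas

The first lemma is a deterministic equivalent of a familiar kind. We prove it because we need uniformity in both $p$ and $\lambda$.

**Lemma 1.** Assume A1 and A2.

(i) For each fixed $u$ with $\|u\|\le1$, with probability at least $1-e^{-c\log^2n}$,
$$\sup_{\lambda>0}\big|u^\top\{\hat b(\lambda)-b(\lambda)\}\big|\le n^{-1/2}\log n .$$

(ii) With probability at least $1-e^{-cn}$, we have $c\le1-H_{jj}\le1$ and $\|\hat b(\lambda)\|^2\le Cp/n$ for all $j$ and $\lambda$.

*Proof.* Let $\mathcal G$ be the event $cpI\preceq XX^\top\preceq CpI$. Let $\mathcal G_j$ be the same event with column $X_j$ removed. Each fails with probability at most $2e^{-cp}$. On $\mathcal G$,
$$cI\preceq M_\vartheta\preceq CI,\qquad \|\partial_\vartheta M_\vartheta\|\le C\qquad(0\le\vartheta\le1). \tag{S2}$$
With $W_{-j}=W-X_jX_j^\top$, the Sherman–Morrison formula gives
$$H_{jj}=\frac{q_j}{1+q_j},\qquad q_j=X_j^\top W_{-j}^{-1}X_j .$$
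On $\mathcal G\cap\mathcal G_j$ we have $q_j\le C$. Part (ii) follows from a union bound, (S2), and the bound $\|Y\|\le C\sqrt n$, which fails with probability at most $e^{-cn}$.

For (i), pass to the eigenbasis of $\Sigma$, so that the columns $X_j\sim\mathcal N(0,\alpha_jI)$ are independent. Fix $\lambda$ and write $\mu=\mu_\Sigma(\lambda)$ and $\tau=\operatorname{tr}W^{-1}$.

*The mean.* Condition on the columns other than $X_j$. On $\mathcal G_j$, the variable $q_j$ has mean $\alpha_j\operatorname{tr}W_{-j}^{-1}$ and variance at most $Cn/(p+\lambda)^2$. Also $0\le\operatorname{tr}W_{-j}^{-1}-\tau\le C/(p+\lambda)$. On $\mathcal G\setminus\mathcal G_j$ we use $H_{jj}\le C\|X_j\|^2/(p+\lambda)$ and $\tau\le Cn/(p+\lambda)$. Together these give
$$\mathbb E\Big[\Big|H_{jj}-\frac{\alpha_j\tau}{1+\alpha_j\tau}\Big|1_{\mathcal G}\Big]\le\frac{C\sqrt n}{p+\lambda}.$$
Sum over $j$ and use $\sum_jH_{jj}=n-\lambda\tau$ to obtain $\mathbb E[|\Phi_\Sigma(1/\tau)-1|1_{\mathcal G}]\le Cn^{-1/2}$. On $\mathcal G$ we have $1/\tau\asymp(p+\lambda)/n$, so (S1) yields $\mathbb E[|\mu\tau-1|1_{\mathcal G}]\le Cn^{-1/2}$. Therefore
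$$\mathbb E[H_{jj}1_{\mathcal G}]=\frac{\alpha_j}{\alpha_j+\mu}+O\Big(\frac{\sqrt n}{p+\lambda}\Big).$$
Changing the sign of one column shows that $\mathbb E[H_{ij}1_{\mathcal G}]=0$ for $i\ne j$. The noise has mean zero and $\sum_j|u_j\beta_j|\le2$. Hence, uniformly in $\lambda$,
$$\mathbb E[u^\top\hat b\,1_{\mathcal G}]=u^\top b+O(n^{-1/2}). \tag{S3}$$

*The fluctuation.* Let $\mathcal G'$ be the part of $\mathcal G$ on which $\|Xu\|$ and $\|Y\|$ are at most $C\sqrt n$. Its complement has probability at most $Ce^{-cn}$. For two designs in $\mathcal G$, the resolvent identity gives $\|M_\vartheta-M_\vartheta'\|\le C\|X-X'\|/\sqrt p$. So on $\mathcal G'$ the function $u^\top\hat b=(Xu)^\top M_\vartheta Y/n$ is bounded and $Cn^{-1/2}$-Lipschitz in the underlying standard Gaussian variables.

Extend it to the whole space with the same two bounds. Since $\mathbb E[(u^\top\hat b)^21_{\mathcal G}]\le C$, the mean of the extension is within $Ce^{-cn}$ of the left side of (S3). By Gaussian concentration, $u^\top\hat b$ is within $n^{-1/2}(\log n)/2$ of that left side, except with probability $e^{-c\log^2n}$.

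Apply this at $n$ equally spaced values of $\vartheta$. By (S2), both $u^\top\hat b$ on $\mathcal G'$ and the left side of (S3) are $C$-Lipschitz in $\vartheta$. This gives (i). ∎

**Remark S1.** Centering the data amounts to replacing $n$ by $n-1$. If $p$ is at most polynomial in $n$, sample scaling multiplies the columns by factors $1+O(\sqrt{\log n/n})$ with probability tending to one. By the resolvent identity, each $\hat b_j$ then changes by $O(\sqrt{\log n/n})$, uniformly in $\lambda$, and part (ii) still holds. For such $p$, the upper bounds (with probability tending to one) and the lower bounds with $\iota<1$ therefore remain valid after sample standardization.

The second lemma solves the extremal problem behind formula (1).

**Lemma 2.** Let $a>1$, $0<k<1$, $\bar a=a/k$ and $J=[a,\bar a]$. Put $Q(s)=(a^2-s^2)(\bar a^2-s^2)$, and let $\nu_J$ have density $\bar a\{\pi F(1,k)\}^{-1}|Q|^{-1/2}$ on $J$. Write $\omega=\omega(a,k)$ and $\chi=\chi(k)$.

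(i) We have $|\nu_J|=\chi$, $U^{\nu_J}=1$ on $J$, and $U^{\nu_J}(1)=\omega$.

(ii) Let $\nu$ be a finite measure with compact support in $[a,\infty)$ and $U^\nu\le1$. If $|\nu|\le\chi$, or if $\nu$ is supported in $J$, then $U^\nu(1)\le\omega$.

(iii) If $a=r_1<\dots<r_N=\bar a$ split $J$ into intervals of equal $\nu_J$-mass, then $G_1\le(N-1)/\chi$ and $G_0\ge(N-1)\omega/\chi$.

*Proof.* On the right half-plane slit along $J$, take the branch of $\sqrt Q$ that is positive on $(0,a)$. It is real on the imaginary axis and negative on $(\bar a,\infty)$. On the upper and lower sides of $J$ it equals $-i|Q|^{1/2}$ and $i|Q|^{1/2}$. For $\varphi(s)=1$ or $\varphi(s)=(\bar a^2-s^2)/(1-s^2)$, define
$$V_\varphi(r)=\operatorname{Re}\int_0^r\frac{\varphi(s)}{\sqrt{Q(s)}}\,ds .$$
The periods around $J$ and around $1$ are imaginary, so $V_\varphi$ is single-valued and harmonic off $J\cup\{1\}$. It vanishes on the imaginary axis. It also vanishes at infinity, because the integrand is $O(s^{-2})$.

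The function $V_\varphi$ is continuous across $J$ and constant on $J$, and its normal derivative jumps there by $-2\varphi|Q|^{-1/2}$. Comparing Laplacians and boundary values gives
$$V_\varphi(r)=A_\varphi\,g(r,1)+\frac1\pi\int_Jg(r,s)\varphi(s)|Q(s)|^{-1/2}ds . \tag{S4}$$
Here $A_\varphi=0$ for the first choice of $\varphi$, and $A_\varphi=(\bar a^2-1)/\{2\sqrt{Q(1)}\}>0$ for the second.

(i) Use (S4) with $\varphi=1$, together with the identities
$$\int_0^xQ^{-1/2}=\frac{F(x/a,k)}{\bar a}\quad(x\le a),\qquad \int_J|Q|^{-1/2}=\frac{F(1,\sqrt{1-k^2})}{\bar a}.$$

(ii) If $\nu$ is supported in $J$, then $|\nu|=\int U^{\nu_J}d\nu=\int U^\nu d\nu_J\le\chi$. So $|\nu|\le\chi$ in both cases.

Take the second $\varphi$. It is nonpositive on $J$, so (S4) reads $V_\varphi=A_\varphi g(\cdot,1)-U^\varsigma$ for a positive measure $\varsigma$ on $J$. Let $v$ be the value of $V_\varphi$ on $J$. On $(\bar a,\infty)$ we have $\varphi/\sqrt Q<0$, so $V_\varphi$ decreases there from $v$ to $0$. Thus $0\le V_\varphi\le v$ on $[a,\infty)$, and
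$$A_\varphi U^\nu(1)=\int V_\varphi\,d\nu+\int U^\nu d\varsigma\le v\chi+|\varsigma| .$$
By (i), equality holds for $\nu=\nu_J$. Hence the right side equals $A_\varphi\omega$.

(iii) Each interval has mass $\chi/(N-1)$. Fix $l$, and assign to each $r_j$ with $j\ne l$ the adjacent interval on the side of $r_l$. On that interval $g(r_l,\cdot)\ge g(r_l,r_j)$. Summing gives
$$\frac{\chi}{N-1}\sum_{j\ne l}g(r_l,r_j)\le U^{\nu_J}(r_l)=1 .$$
Since $g(1,\cdot)$ decreases on $J$, comparison with left endpoints gives $\chi G_0/(N-1)\ge U^{\nu_J}(1)=\omega$. ∎

The third lemma recovers a coefficient from its trace. The effective penalties depend on the unknown spectrum of $\Sigma$, so we must also show that nodes computed for $\Sigma=I$ work for every $\Sigma$.

**Lemma 3.** Assume A1 and A2. Let $\Lambda=\{\lambda_1<\dots<\lambda_N\}$ have nodes $r_1,\dots,r_N$. Then, for every $i$,
$$|\beta_i|\le Ce^{-G_0}\Big\{1+Ne^{G_1}\max_l|b_i(\lambda_l)|\Big\}. \tag{S5}$$
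Suppose in addition that A3 holds, $p=n^{1+o(1)}$, $\beta_{\min}e^{G_0}\to\infty$, and $Ne^{G_1}\le n^{\iota'/2}$ for a fixed $\iota'<\iota$. Then $P(t\subset\gamma^K_\Lambda)\ge1-e^{-c\log^2n}$ for large $n$.

*Proof.* **Step 1: extrapolation.** Let $\alpha_+\in[1,L]$ be the largest eigenvalue of $\Sigma$. Then $\tilde\Sigma=\Sigma/\alpha_+$ has spectrum in $[1/L,1]$. Put $\tilde\mu_l=\mu_\Sigma(\lambda_l)/\alpha_+$. Let $B$ be the product $B_{\mathcal Z}$ for the list $(r(\tilde\mu_l))_l$, and let $T=(B+1/B)/2$.

The function $T$ is even in $r(z)$, so it is rational in $z$. Its only poles on the Riemann sphere are simple ones at the $\tilde\mu_l$. Also $|T|\le1$ on $E$ and $T(0)\ge1/\{2B(0)\}$. Write
$$\frac{T(z)}{T(0)}=1-\sum_lw_l\frac z{z-\tilde\mu_l}.$$
Substituting $z=-\tilde\Sigma$ gives
$$\Big\|\beta-\sum_lw_l\frac n{p+\lambda_l}\,b(\lambda_l)\Big\|\le2B(0)\|\beta\| . \tag{S6}$$

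Put $D(\mu,\mu')=g(r(\mu),r(\mu'))-g(1,r(\mu'))$. The residue of $T$ at $\tilde\mu_l$ is $1/\{2B'(\tilde\mu_l)\}$, and $r'/r=(L-1)/\{2(1+z)(1+Lz)\}$. Hence
$$|w_l|\le\frac{4(1+\tilde\mu_l)(1+L\tilde\mu_l)}{(L-1)\tilde\mu_l}\exp\sum_{j\ne l}D(\tilde\mu_l,\tilde\mu_j). \tag{S7}$$
The prefactor is at most $C(p+\lambda_l)/n$.

**Step 2: comparison with $\Sigma=I$.** Jensen's inequality gives $\Phi_\Sigma\le\Phi_I$, so $\mu_\Sigma\le\mu_I$. Put $h_j=\alpha_j/(\alpha_j+\mu)$, so that $\lambda=\mu(n-\sum_jh_j)$ at $\mu=\mu_\Sigma(\lambda)$. By the Cauchy–Schwarz inequality,
$$\frac{d\lambda}{d\log\mu}=\mu\Big(n-\sum_jh_j^2\Big)\le n\mu-\frac{(n\mu-\lambda)^2}{p\mu},$$
with equality when $\Sigma=I$. For fixed $\lambda$, the right side increases with $\mu$ because $p>n$. It follows that $\mu_\Sigma/\mu_I$ is nondecreasing in $\lambda$. With $\mu_l=\mu_I(\lambda_l)$, we conclude that
$$\tilde\mu_l=\theta_l\mu_l,\qquad 0<\theta_1\le\dots\le\theta_N\le1 . \tag{S8}$$
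In particular, $B(0)\le e^{-G_0}$.

**Step 3: monotonicity of $D$.** Decreasing the smaller of the two arguments decreases $D$, directly from its definition. We claim that shrinking both arguments by a common factor does not increase $D$ either.

Put $x=\sqrt{1+L\mu}$, $y=\sqrt{1+\mu}$ and $s=r(\mu')$. Direct calculation gives
$$e^{D(\mu,\mu')}=\frac{\mu'}{|\mu-\mu'|}\Big(\frac{x+sy}{1+s}\Big)^2 .$$
The first factor is scale invariant. Let a dot denote differentiation with respect to the logarithm of the common scale. Then $\dot x\ge(x-1)/2$, $\dot y\ge0$ and $0\le\dot s\le s/2$. Since $x\ge y\ge1$, the derivative of the fraction in parentheses is
$$\frac{\dot x+s\dot y}{1+s}-\frac{(x-y)\dot s}{(1+s)^2}\ge\frac{x-1}{2(1+s)}\Big(1-\frac s{1+s}\Big)\ge0 .$$
This proves the claim.

By (S8), the pair $(\tilde\mu_l,\tilde\mu_j)$ is obtained from $(\mu_l,\mu_j)$ by a common shrinking followed by a decrease of the smaller member. Therefore
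$$\sum_{j\ne l}D(\tilde\mu_l,\tilde\mu_j)\le\sum_{j\ne l}D(\mu_l,\mu_j)\le G_1-G_0+g(1,r_l)\le G_1-G_0+C .$$
Together with (S6) and (S7), this proves (S5).

**Step 4: screening.** Under the additional assumptions, (S5) gives each $i\in t$ a penalty $\lambda_l$ with $|b_i(\lambda_l)|\ge2n^{-\iota'/2}$. By Lemma 1(i) and a union bound over $i$, we have $|\hat b_i(\lambda_l)|\ge n^{-\iota'/2}$ for all of them. By Lemma 1(ii), any variable ranked at least as high as $i$ has $|\hat b_j(\lambda_l)|\ge cn^{-\iota'/2}$. There are at most $C(p/n)n^{\iota'}\le K$ such variables. ∎

The last lemma builds a regression model whose ridge trace follows a prescribed Blaschke product.

**Lemma 4.** Assume A3. Fix $L_1\in(1,L)$, and define $r(\cdot)$ and the nodes with $L_1$ in place of $L$. If $\iota<1$, fix $\iota_1\in(\iota,1]$ and let $\eta>0$ be a sufficiently small constant. If $\iota=1$, put $\iota_1=1$ and $\eta=\log^{-2}n$. Suppose that finite lists $\mathcal Z_n$ satisfy
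$$\sum_{\zeta\in\mathcal Z_n}g\big(r(\mu_I(\lambda)),\zeta\big)\ge\frac{\iota_1}2\log n\quad\text{for all }\lambda\in\Lambda_n,
\qquad\limsup\frac{G_0}{\log n}<\frac12 . \tag{S9}$$
Then, for each $\sigma\in[0,1]$, there are models satisfying A1 and A2 with $|t|\le3$, $\beta_{\min}\ge c\eta^2e^{-G_0}$ and $\limsup P(t\subset\gamma^K_{\Lambda_n})<1$. The probability tends to zero if $K=o(p)$.

*Proof.* **Step 1: a signed spectral measure.** Let
$$f(z)=\frac{B_{\mathcal Z_n}(z)}{(1+z)\,r(z)}.$$
This function is analytic off $[-1,-1/L_1]$, real on the rest of the real line, and zero at infinity. It satisfies $|f(z)|\le|(1+z)(1+L_1z)|^{-1/2}$. Collapsing the contour in Cauchy's formula onto the interval gives
$$f(z)=\int_{1/L_1}^1\frac{m(\alpha)}{\alpha+z}\,d\alpha,\qquad |m(\alpha)|\le\frac1{\pi\sqrt{(1-\alpha)(L_1\alpha-1)}},$$
with $m$ real. In particular, $\int|m|\le1$.

Split $[1/L_1,1]$ into $q=\lceil\sqrt n\rceil$ equal intervals. Let $\alpha_j$ be their right endpoints and $m_j$ the integrals of $m$ over them. Put $f_q(\mu)=\sum_jm_j/(\alpha_j+\mu)$. The kernel $(1+\mu)/(\alpha+\mu)$ is uniformly Lipschitz in $\alpha$ and in $\log\mu$. So $(1+\mu)|f_q(\mu)-f(\mu)|\le Cn^{-1/2}$ for all $\mu\ge0$. By (S9),
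$$f_q(0)\ge\tfrac12e^{-G_0},\qquad (1+\mu)|f_q(\mu)|\le Cn^{-\iota_1/2}. \tag{S10}$$
The second bound holds whenever $\mu=\mu_I(\lambda)\{1+O(n^{-1/2})\}$ with $\lambda\in\Lambda_n$.

**Step 2: a correlation matrix.** Let $p_0=\lceil n^{3/4}\rceil$. Define a symmetric operator $\Gamma$ on $\mathbb R^{p_0}$ with orthonormal eigenvectors $o_1,\dots,o_q,u_1,u_2$ and eigenvalues $\alpha_1,\dots,\alpha_q,\psi_1,\psi_2$. On their orthogonal complement, let it equal $\psi_0I$. The three numbers $\psi_0,\psi_1,\psi_2$ are chosen below. Put
$$v_1=\sum_j\Big(\frac{|m_j|}{L_1\alpha_j}\Big)^{1/2}o_j,\qquad
v_2=\sum_j\operatorname{sign}(m_j)\Big(\frac{|m_j|}{L_1\alpha_j}\Big)^{1/2}o_j .$$
Then $\|v_1\|=\|v_2\|\le1$. With $c_\eta=(1-\eta^2\|v_1\|^2)^{1/2}$, define the unit vectors
$$e_1=c_\eta u_1+\eta v_1,\qquad\beta=c_\eta u_2+\eta v_2 .$$
Their inner product is $\beta_1=\eta^2f_q(0)/L_1$, which lies in $[c\eta^2e^{-G_0},\eta^2]$. Let $e_2=(\beta-\beta_1e_1)/(1-\beta_1^2)^{1/2}$.

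Choose $\psi_1$, $\psi_2$ and $\psi_0$, in that order, so that $e_1^\top\Gamma e_1=1$, $e_2^\top\Gamma e_2=1$ and $\operatorname{tr}\Gamma=p_0$. These linear equations give $\psi_1,\psi_2=1+O(\eta^2)$ and $\psi_0=1+O(q/p_0)$.

The compression of $\Gamma$ to $\{e_1,e_2\}^\perp$ has trace $p_0-2$. Every symmetric matrix is orthogonally similar to one with constant diagonal. Hence $e_1,e_2$ extend to an orthonormal basis in which $\Gamma$ is a correlation matrix. We use this basis as coordinates. In it, $\beta$ has the two nonzero entries $\beta_1$ and $(1-\beta_1^2)^{1/2}$.

If $\iota<1$, add an independent block of $K+1$ standardized variables. The first has coefficient one. The other $K$, which we call decoys, have coefficient zero, are mutually uncorrelated, and have correlation $\eta/\sqrt K$ with the first. In both cases, fill the remaining coordinates with independent standard Gaussian variables that have coefficient zero.

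The resulting $\Sigma$ has spectrum in $[1/L_1,\,1+C\eta+o(1)]$, so A1 holds. Also $\|\beta\|\le\sqrt2$ and $\beta_{\min}=\beta_1$.

The absolute deviations of the eigenvalues from one sum to $O(\sqrt n)$. Thus $|\Phi_\Sigma-\Phi_I|\le Cn^{-1/2}$, and (S1) gives $\mu_\Sigma/\mu_I=1+O(n^{-1/2})$ uniformly in $\lambda$. Moreover,
$$u_1^\top\Sigma(\Sigma+\mu I)^{-1}\beta=0,\qquad v_1^\top\Sigma(\Sigma+\mu I)^{-1}\beta=\eta f_q(\mu)/L_1 .$$
By (S10), for all $\lambda\in\Lambda_n$,
$$|v_1^\top b(\lambda)|\le Cn^{-\iota_1/2},\qquad b_1(\lambda)=\eta\,v_1^\top b(\lambda). \tag{S11}$$

**Step 3: the case $\iota<1$.** With $\mu=\mu_\Sigma(\lambda)$, each decoy $j$ has
$$b_j(\lambda)=\frac{p+\lambda}n\cdot\frac\eta{\sqrt K}\cdot\frac\mu{(1+\mu)^2-\eta^2}\ge\frac{c\eta}{\sqrt K}=n^{-\iota/2+o(1)} .$$
This is of larger order than both $n^{-\iota_1/2}$ and $n^{-1/2}\log n$. By (S11) and Lemma 1, with probability tending to one, all $K$ decoys outrank variable 1 at every $\lambda\in\Lambda_n$.

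**Step 4: the case $\iota=1$.** We show that the trace of variable 1 is no larger than noise. Since $u_1$ is an eigenvector of $\Sigma$ orthogonal to $\beta$, we have $Xu_1=\sqrt{\psi_1}Z_0$, where $Z_0\sim\mathcal N(0,I_n)$ is independent of $X^-=X(I-u_1u_1^\top)$ and $Y$. Let $M^-_\vartheta$ be $M_\vartheta$ computed from $X^-$, and put $\xi(\vartheta)=Z_0^\top M^-_\vartheta Y/\sqrt n$.

The Sherman–Morrison formula gives $\sqrt n|u_1^\top\hat b|\le\sqrt{\psi_1}|\xi(\vartheta)|$. By (S11), Lemma 1 and $\eta=\log^{-2}n$,
$$\sup_{\lambda\in\Lambda_n}\frac{\sqrt n\,|\hat b_1(\lambda)|}{(1-H_{11})^{1/2}}\le C\sup_\vartheta|\xi(\vartheta)|+o_P(1). \tag{S12}$$

Condition on $(X^-,Y)$, on the event that (S2) holds for $M^-_\vartheta$ and $\|Y\|\le C\sqrt n$. This event has probability tending to one. Then $\xi$ is a centered Gaussian process on $[0,1]$, and both $\xi$ and $\xi'$ have bounded variances. We claim that
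$$\mathbb E\sup|\xi|\le C,\qquad P(\sup|\xi|\le x)\ge c(x)>0\quad\text{for each }x>0. \tag{S13}$$
The first bound follows from $\sup|\xi|\le|\xi(0)|+\int|\xi'|$. For the second, take a grid whose mesh $h$ is a small multiple of $x^2$. The symmetric convex event $\sqrt h\,\|\xi'\|_{L^2}\le x/2$ has probability at least $1/2$, by Markov's inequality. Intersect it with the slabs $|\xi(\vartheta)|\le x/2$ at the grid points, and apply the Khatri–Šidák inequality repeatedly.

Now let $Z$ consist of the $p_1=p-p_0$ independent null columns, so that $p_1/p\to1$. Their scaled traces form the vector $A(\vartheta)=Z^\top M_\vartheta Y/\sqrt n$, with entries $\sqrt n\,\hat b_j$. For some $c_0>0$, with probability tending to one,
$$\|A(\vartheta)\|\ge c_0\sqrt{p_1},\qquad\|A(\vartheta)-A(\vartheta')\|\le C\sqrt p\,|\vartheta-\vartheta'|$$
for all $\vartheta$ and $\vartheta'$.

Multiplying $Z$ on the right by an orthogonal matrix changes neither $M_\vartheta$ nor $Y$. So the direction of $A(\vartheta)$ is uniform on the sphere. Fix $x>0$ and put $\pi(x)=P(|\mathcal N(0,1)|\ge2x/c_0)$. At each point of a fixed grid, a fraction at least $\pi(x)-o_P(1)$ of the entries exceed $2x$ in absolute value. Within distance $h$ of a grid point, at most $Cph^2/x^2$ entries move by more than $x$. Hence, for each $\epsilon>0$, with probability tending to one,
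$$\inf_\vartheta\#\{j:|A_j(\vartheta)|\ge x\}\ge\{\pi(x)-\epsilon\}p . \tag{S14}$$

Variable 1 is lost at every penalty in $\Lambda_n$ if the count in (S14) is at least $K$ and the left side of (S12) is below $x$. Since $K\le p/(1+\delta)$, the count exceeds $K$ for a small fixed $x$. By (S13), the loss then has probability bounded away from zero. If $K=o(p)$, the count exceeds $K$ for every fixed $x$. The probability of retention is then at most $C/x+o(1)$, and $x$ is arbitrary. ∎

## S3 Proof of Theorem 1

Use the penalties of Section 3. Since $a_n\to a<a_1$ and $a_1/k_1<\sqrt L$, they are positive and finite for large $n$. Their number $N$ is $O(\log n)$. It is at most $d\log n$ because $\iota_1\chi(k_1)/2\le\iota\chi(k_d)/2\le d$.

Lemma 2(iii), applied with $(a_1,k_1)$, gives
$$G_1\le\frac{\iota_1}2\log n,\qquad G_0\ge\frac{\iota_1}2\,\omega(a_1,k_1)\log n-C .$$
By (2), $n^{-\kappa}e^{G_0}\to\infty$. Also $Ne^{G_1}\le n^{\iota'/2}$ for any fixed $\iota'\in(\iota_1,\iota)$ and large $n$. Lemma 3 completes the proof. ∎

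## S4 Proof of Theorem 2

The idea is to place zeros of the trace at a subset of the nodes. The subset must make the trace small at all the other nodes, while using as few zeros as possible. An energy minimization selects it, and Lemma 2(ii) bounds its cost.

Choose $L_1\in(1,L)$, $\phi_1\in(1,\phi)$, and $\iota_1$ as in Lemma 4. Let $a_1$ and $k_1$ now denote the values of $a$ and $k_d$ in (1) for $(L_1,\phi_1)$, with the same $d$ and $\iota$. By continuity, we can make these choices so that
$$\iota_1\,\omega(a_1,k_1)/2<\kappa .$$
Compute nodes with $L_1$, and let $\mathcal R_n$ be the closure of the set of nodes of $\Lambda_n$. For large $n$, it is contained in $[a_1,\sqrt{L_1}]$.

Put $\ell_n=(\iota_1/2)\log n$. Choose a finite set $\mathcal Z_n\subset\mathcal R_n$ that maximizes
$$\ell_n|\mathcal Z|-\sum_{\{\zeta,\zeta'\}\subset\mathcal Z}g(\zeta,\zeta'),$$
where the sum is over unordered pairs of distinct points. On $[a_1,\sqrt{L_1}]^2$, the kernel $g$ is lower semicontinuous and bounded below by a positive constant. So a maximizer exists and $|\mathcal Z_n|\le C\ell_n$.

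Neither adding nor deleting a point can increase the objective. Therefore
$$\sum_{\zeta\in\mathcal Z_n}g(r,\zeta)\ge\ell_n\quad(r\in\mathcal R_n),\qquad
\sum_{\zeta'\in\mathcal Z_n\setminus\{\zeta\}}g(\zeta,\zeta')\le\ell_n\quad(\zeta\in\mathcal Z_n). \tag{S15}$$

Let $\nu_n=\ell_n^{-1}\sum_{\zeta\in\mathcal Z_n}\delta_\zeta$, and let $\nu$ be any weak subsequential limit. For $x$ in the support of $\nu$, choose $\zeta_n\in\mathcal Z_n$ with $\zeta_n\to x$. For each $M>0$, (S15) gives
$$\int\min\{g(\zeta_n,s),M\}\,\nu_n(ds)\le1+M/\ell_n .$$
The truncated kernel is continuous. Letting $n\to\infty$ and then $M\to\infty$ shows that $U^\nu(x)\le1$. By the maximum principle, $U^\nu\le1$ everywhere.

There are two cases. If $k_1=a_1/\sqrt{L_1}$, then $\nu$ is supported in $J=[a_1,a_1/k_1]$. Otherwise $d$ is finite, $|\mathcal Z_n|\le d\log n$, and $|\nu|\le2d/\iota_1\le2d/\iota=\chi(k_1)$. In both cases Lemma 2(ii) gives $U^\nu(1)\le\omega(a_1,k_1)$.

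Since $G_0=\ell_nU^{\nu_n}(1)$ and $g(1,\cdot)$ is continuous on $[a_1,\sqrt{L_1}]$,
$$\limsup\frac{G_0}{\log n}\le\frac{\iota_1}2\,\omega(a_1,k_1)<\min\Big(\kappa,\frac12\Big).$$
This and (S15) verify (S9). Lemma 4 supplies the models, and $c\eta^2e^{-G_0}\ge n^{-\kappa}$ for large $n$. ∎

## S5 Proof of Theorem 3

Here all nodes lie in $(a_n,\sqrt L)$, an interval whose length is of order $n/p$.

(a) Since $p=n^{1+o(1)}$, we have $N_n\to\infty$. Take $N=\lfloor(1-\epsilon/2)N_n\rfloor$ and the nodes
$$r_l=a_n+\frac{l(\sqrt L-a_n)}{N+1},\qquad l=1,\dots,N .$$
Each has $g(1,r_l)\ge\log(1/\rho)$. Thus $e^{G_0}\ge\rho^{-N}$ and $\beta_{\min}e^{G_0}\to\infty$.

Also $\prod_{j\ne l}|l-j|=(l-1)!\,(N-l)!\ge(N-1)!/2^{N-1}$, which gives
$$G_1\le N\log(Cp/n)\le\{1-\epsilon/2+o(1)\}\frac\iota2\log n .$$
Since $N=o(\log n)$, the conditions of Lemma 3 hold.

(b) Take $L_1$ and $\iota_1$ as in Lemma 4. Every node $r$, computed with $L_1$, is within $Cn/p$ of $\sqrt{L_1}$. So $g(r,\sqrt{L_1})\ge\log(p/n)-C$. Let $\mathcal Z_n$ consist of
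$$N=\Big\lceil\frac{\iota_1\log n}{2\{\log(p/n)-C\}}\Big\rceil$$
copies of $\sqrt{L_1}$. The first condition in (S9) then holds for $\Lambda_n=(0,\infty)$.

With $\rho_1=(\sqrt{L_1}-1)/(\sqrt{L_1}+1)$, we have $G_0=N\log(1/\rho_1)=o(\log n)$, so the second condition holds too. If $L_1$ and $\iota_1$ are close enough to $L$ and $\iota$, then for large $n$,
$$e^{-G_0}\ge\rho_1\,\rho^{(1+\epsilon)N_n}.$$
Finally, $K\le n=o(p)$, and Lemma 4 gives the result. ∎
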